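# A Short Complexity Proof for Generalized Directions in Interior Point Methods for Monotone Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Haddou, Migot and Omer studied a full Newton step method for monotone linear complementarity problems in which the centering equation is transformed by a smooth increasing concave function with convex derivative. We give a short, self-contained proof of their main theorem: with their update parameters, the iterates are strictly feasible, the proximity measure decreases quadratically, and $\mathcal O(\sqrt n\log(n/\epsilon))$ iterations suffice. Two tangent inequalities replace their Taylor estimates. As their parameter rule requires, the initial target must be small and the first Newton step must start near its target. The stated bound is for targets with equal entries. For unequal entries the published statement is false, and the same proof gives a corrected version with a weighted measure and a weighted dimension.

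**Keywords** concave functions · interior-point methods · linear complementarity problems · polynomial complexity

**Mathematics Subject Classification** 90C33 · 90C51

## 1 Introduction

Full Newton step interior point methods (IPMs) need no line search, and in the classical case their analysis is short [8]. This paper shows that the analysis can remain short when the centering equation of a monotone linear complementarity problem [5] is transformed by a concave function.

Darvay [1] obtained a new direction by taking square roots in the centering equation before linearizing it. Haddou, Migot and Omer [2] treated a whole family of concave functions $\varphi$. Their main result, [2, Theorem 3.5], rests on eight lemmas, a proposition and four earlier theorems, and its core is a term-by-term estimate of a Taylor expansion. Illés, Rigó and Török [3] later gave a unified analysis for another class of transformations, which Lee and Yun [6] extended to infeasible methods. These two works concern the equation $\varphi(zs/\mu)=\varphi(\mathbf e)$ and use a different proximity measure. Ma, Végh and Vladu [7, Section 4] give a simple analysis of a modified Newton step for the untransformed equation.

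Our proof starts from the observation that, near the origin, $\varphi(t)$ is concave while $\varphi(t^2)$ is convex. The two tangent inequalities place the direction of [2] between Darvay's direction and the classical one. Strict feasibility and the error bound follow immediately, with no Taylor remainder and no continuity argument in the step length. The error bound does not involve the curvature of $\varphi$, so the auxiliary functions $\Gamma$ and $Q$ of [2] play no part in the analysis of a step.

The closest earlier idea is condition (AET 3) of [3], restated in [6, Definition 2.2]. It assumes two-sided bounds of the kind that we derive from convexity in (6). The sum and difference of the scaled directions, the separate treatment of positive and negative errors, and the update identity (8) are classical devices [1, 8]. Normalizing by the smallest entry of the target comes from [4]. No result from these works is needed in the proofs.

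The statement of [2, Theorem 3.5] needs two qualifications. First, the hypotheses under which its parameters are constructed [2, Theorem 3.4] must hold at the first Newton step, although the statement does not repeat them. Second, if the entries of the target are unequal, then $n$ and the proximity measure must be weighted. Appendix A shows that the printed statement fails without either qualification.

Section 2 recalls the algorithm, and Section 3 contains the proof.

### Notations

Products, quotients, inequalities and scalar functions of vectors are taken componentwise. The all-ones vector is $\mathbf e$, and $\|\cdot\|$ is the Euclidean norm. We write $\eta_+=\max(\eta,0)$ and $\eta_-=\max(-\eta,0)$.

## 2 Preliminaries and Problem Settings

Let $q\in\mathbb R^n$, and let $M\in\mathbb R^{n\times n}$ satisfy $u^TMu\ge0$ for all $u$. We seek $z,s$ with
$$s=Mz+q,\qquad z,s\ge0,\qquad zs=0. \tag{LCP}$$
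The set of strictly feasible points is $\mathcal F_+=\{(z,s): z,s>0,\ s=Mz+q\}$.

For a *target* $\mu\in\mathbb R^n_{++}$, the method of [2] replaces $zs=0$ by $\varphi(zs)=\mu$, where $\varphi'>0$. Linearization at $(z,s)\in\mathcal F_+$ gives
$$\Delta s=M\Delta z,\qquad \varphi'(zs)(z\Delta s+s\Delta z)=\mu-\varphi(zs). \tag{1}$$
This system has a unique solution, because $M+\operatorname{diag}(s/z)$ has a positive definite symmetric part. We put $(z^+,s^+)=(z+\Delta z,s+\Delta s)$.

> **Algorithm 1** ($\varphi$-FN-IPM, [2, Algorithm 2])
>
> **Input:** $\epsilon>0$, parameters $\theta^k\in(0,1)$, a point $(z^0,s^0)\in\mathcal F_+$ and a target $\mu^0$. Set $k:=0$.
>
> **While** $\sum_i\varphi(z^k_is^k_i)\ge n\epsilon$:
> 1. set $\mu^{k+1}:=(1-\theta^k)\mu^k$;
> 2. solve (1) at $(z^k,s^k)$ with target $\mu^{k+1}$;
> 3. set $(z^{k+1},s^{k+1}):=(z^k+\Delta z,s^k+\Delta s)$ and $k:=k+1$.

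In [2] the initial target is $\mu^0=z^0s^0$. We allow other choices as well.

## 3 Polynomial Complexity

As in [2], let $\varphi\in C^3([0,\infty))$ satisfy
$$\varphi(0)=0,\qquad\varphi'>0,\qquad\varphi''\le0,\qquad\varphi'''\ge0,$$
and put $T=-\varphi''(0)/\varphi'(0)^2$.

With $\lambda=\varphi'(0)$, replace $\varphi(t),M,q,s$ by $\varphi(t/\lambda),\lambda M,\lambda q,\lambda s$ and keep the targets. This changes neither $T$, nor the vectors $z^k$ and $\varphi(z^ks^k)$, nor the quantities $\delta,\rho,\Gamma,Q$ defined below. In the proofs we may therefore assume $\varphi'(0)=1$. Then, for $t\ge0$,
$$0<\varphi'(t)\le1,\qquad -T\le\varphi''(t)\le0,\qquad t\varphi'(t)\le\varphi(t)\le t. \tag{2}$$

Section 3.1 defines two measures, $\delta$ and $\rho$. Theorem 3.1 bounds $\rho$ after a Newton step in terms of $\delta$, and Theorem 3.2 bounds $\delta$ in terms of $\rho$. Section 3.4 locates the parameters of [2]. The main result, Theorem 3.4, then follows by induction.

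### 3.1 Proximity Measure

For a target $\mu$, let
$$m=\min_i\mu_i,\qquad N=\mathbf e^T\mu/m\ \ge n .$$
The algorithm only rescales the target, so $N$ is the same at every iteration. For $(z,s)\in\mathcal F_+$ and $\eta=\varphi(zs)-\mu$, define
$$\delta(z,s,\mu)=\frac1{2\sqrt m}\left\|\frac{\varphi'(0)}{\varphi'(zs)}\,\frac{\eta}{\sqrt{\varphi(zs)}}\right\|,\qquad \rho(z,s,\mu)=\frac{\max\{\|\eta_+\|_1,\|\eta_-\|_1\}}{m}.$$
We call $\mu$ *uniform* if it is a multiple of $\mathbf e$. In that case $N=n$, and $\delta$ is exactly the measure $\delta_\varphi$ of [2].

### 3.2 Feasibility and Error Bound of the Newton Step

We first record the convexity property.

**Lemma 3.1** *Assume (2) and $\varphi(0)=0$, $\varphi'(0)=1$. Then*
$$\varphi'(t)^2\ge1-2T\varphi(t)\qquad(t\ge0). \tag{3}$$
*Every $y>0$ with $4Ty\le1$ is a value of $\varphi$. The function $g(v)=\varphi(v^2)$ is convex on the interval $I=\{v\ge0: 4Tg(v)\le1\}$.*

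*Proof* The function $(\varphi')^2+2T\varphi$ equals $1$ at $0$ and has derivative $2\varphi'(\varphi''+T)\ge0$. This proves (3). If $\varphi$ stayed below $y$, then (3) would give $(\varphi')^2\ge1/2$ everywhere, which is impossible for a bounded function. Finally, with $t=v^2$, (2) and (3) give
$$\tfrac12\varphi'(t)g''(v)=\varphi'(t)^2+2t\varphi'(t)\varphi''(t)\ge1-4T\varphi(t).\qquad\square$$

**Theorem 3.1** *Let $(z,s)\in\mathcal F_+$ and $T\|\mu\|_\infty\le1/24$, and suppose that $\delta=\delta(z,s,\mu)$ satisfies $\delta^2\le1/2$. Then $(z^+,s^+)\in\mathcal F_+$ and $\rho(z^+,s^+,\mu)\le\delta^2$.*

*Proof* Put
$$v=\sqrt{zs},\qquad p=\frac v2\Big(\frac{\Delta z}z+\frac{\Delta s}s\Big),\qquad h=\frac v2\Big(\frac{\Delta z}z-\frac{\Delta s}s\Big).$$
Then $z^+=\frac zv(v+p+h)$ and $s^+=\frac sv(v+p-h)$. The second equation of (1) reads
$$\mu=\varphi(v^2)+\varphi'(v^2)\,2vp=g(v)+g'(v)\,p. \tag{4}$$
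We have $\|p\|^2-\|h\|^2=\Delta z^TM\Delta z\ge0$. Solving (4) for $p$ and using $v^2\ge\varphi(v^2)$ therefore gives
$$\|h\|^2\le\|p\|^2\le m\delta^2. \tag{5}$$

Let $\tau=\varphi^{-1}(\mu)$. It exists by Lemma 3.1, and $\tau\ge\mu$ by (2). Since $\varphi'\le1$,
$$g(v_i)-2\mu_i\le\frac{(g(v_i)-\mu_i)^2}{g(v_i)}\le4m\delta^2\le2\mu_i .$$
Thus $g(v_i)\le4\mu_i$, so both $v_i$ and $\sqrt{\tau_i}$ lie in $I$. The concavity of $\varphi$ and the convexity of $g$ give
$$g(v)+g'(v)(\sqrt\tau-v)\ \le\ \mu\ \le\ \varphi(v^2)+\varphi'(v^2)(\tau-v^2).$$
Comparing with (4), we obtain
$$\sqrt\tau\le v+p\qquad\text{and}\qquad v^2+2vp\le\tau. \tag{6}$$

By (5), $h_i^2\le m/2<\tau_i$. Hence $v+p\pm h>0$, and $(z^+,s^+)\in\mathcal F_+$. Moreover $z^+s^+=(v+p)^2-h^2$, so (6) yields $-h^2\le z^+s^+-\tau\le p^2$. As $0<\varphi'\le1$, it follows that
$$-h^2\le\varphi(z^+s^+)-\mu\le p^2. \tag{7}$$
Summing the positive and negative parts separately and using (5) finishes the proof. $\square$

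For the equation $zs=\tau$, equality in the first part of (6) defines Darvay's direction, and equality in the second defines the classical direction.

### 3.3 Quadratic Decrease of the Proximity Measure

One estimate gives both the quadratic decrease and the effect of an update.

**Theorem 3.2** *Let $(z,s)\in\mathcal F_+$ and $T\|\mu\|_\infty\le1/24$, and suppose that $\rho=\rho(z,s,\mu)\le1/2$. Then $\delta(z,s,\mu)\le\rho$, and*
$$\delta\big(z,s,(1-\theta)\mu\big)^2\le\frac12\qquad\text{for }0\le\theta\le\frac1{1+\sqrt N}.$$

*Proof* Let $y=\varphi(zs)=\mu+\eta$. Since $y\le\frac32\mu$, (3) gives $\varphi'(z_is_i)^2\ge1-3T\|\mu\|_\infty\ge7/8$. Also $y_i\ge m$ when $\eta_i\ge0$, and $y_i\ge m/2$ otherwise. Therefore
$$\sum_i\frac{\eta_i^2}{y_i}\le\frac{\|\eta_+\|_1^2}m+\frac{\|\eta_-\|_1^2}{m/2}\le3m\rho^2 .$$
With $\beta=1-\theta$, expanding both sides shows that
$$\frac{(y-\beta\mu)^2}y=\beta^2\,\frac{\eta^2}y+(1-\beta^2)\,\eta+\theta^2\mu. \tag{8}$$
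Summing the components and dividing by $m$, we get
$$4\beta\,\delta(z,s,\beta\mu)^2\le\tfrac87\big(3\beta^2\rho^2+(1-\beta^2)\rho+N\theta^2\big). \tag{9}$$
Taking $\theta=0$ proves the first claim. For the second, we have $N\theta^2\le\beta^2$, $\rho\le1/2$ and $1/2\le\beta\le1$. The bracket in (9) is then at most $(5\beta^2+2)/4$. This is at most $7\beta/4$, because $(5\beta-2)(\beta-1)\le0$. $\square$

### 3.4 Updating Parameter Strategy

The rule of [2, Theorem 3.4] uses the functions
$$\Gamma(t)=1-\frac{\varphi''(0)\,\varphi^{-1}(6t)}{\varphi'(\varphi^{-1}(6t))},\qquad Q(t)=\frac{1-\Gamma(t)^2\big(\sqrt2+(13+2\sqrt6)Tt\big)^2/4}{1+(25+4\sqrt6)Tt/2}.$$
It requires $Q_0:=Q(\|\mu^0\|_\infty)$ to be defined and positive. With $\Gamma$ and $Q$ evaluated at $\|\mu^k\|_\infty$, it sets
$$\theta^k=\frac{-b+\sqrt{b^2-4ac}}{2a}, \tag{10}$$
where
$$a=\Gamma^2N-2\Gamma^2Q+4Q^2,\qquad b=4\Gamma^2Q-8Q^2+4Q,\qquad c=4Q^2-4Q.$$
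We have written $N$ where [2] has $n$, which makes no difference for uniform targets. We need only the size of these parameters.

**Lemma 3.2** *If $Q_0>0$, then $T\|\mu^0\|_\infty\le1/24$ and, for all $k$,*
$$\frac17\sqrt{\frac{Q_0}N}\le\theta^k\le\frac1{1+\sqrt N}.$$

*Proof* The function $\Gamma$ is nondecreasing and at least $1$. Hence $Q_0>0$ gives $T\|\mu^0\|_\infty<(2-\sqrt2)/(13+2\sqrt6)<1/24$. It also gives $1\le\Gamma^2<2$ and $Q_0\le Q\le1/2$ on $[0,\|\mu^0\|_\infty]$. By induction on $k$, we may assume that $\|\mu^k\|_\infty$ lies in this interval.

Then $0<a\le2N$, $0<b\le12Q$ and $c\le-2Q$. So $f(\theta)=a\theta^2+b\theta+c$ is increasing on $[0,\infty)$, and $\theta^k$ is its positive root. At $\theta=\frac17\sqrt{Q/N}$ we have $f(\theta)\le Q(\frac2{49}+\frac{12}7-2)<0$, which proves the lower bound. With $\beta=1-\theta$,
$$f(\theta)=\Gamma^2\big(N\theta^2+2Q(1-\beta^2)\big)+4Q^2\beta^2-4Q\beta. \tag{11}$$
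At $\theta=1/(1+\sqrt N)$ we have $N\theta^2=\beta^2$. Using $\Gamma\ge1$, we get $f(\theta)\ge\beta^2(1-2Q)^2+2Q\theta^2>0$, which proves the upper bound. $\square$

### 3.5 Complexity Analysis of the Full Newton Step IPM

We assume that the first Newton step starts near its target:
$$\delta(z^0,s^0,\mu^1)^2\le1/2. \tag{S}$$
For uniform targets, this is implied by the hypothesis $\delta_\varphi^2\le Q$ that [2, Theorem 3.4] places on a Newton step.

**Theorem 3.3** *Let $(z^0,s^0)\in\mathcal F_+$, $T\|\mu^0\|_\infty\le1/24$, and $0<\bar\theta\le\theta^k\le1/(1+\sqrt N)$ for all $k$. Assume (S), which holds automatically if $\mu^0=\varphi(z^0s^0)$. Then all iterates of Algorithm 1 are strictly feasible, and every iteration satisfies*
$$\delta(z^{k+1},s^{k+1},\mu^{k+1})\le\delta(z^k,s^k,\mu^{k+1})^2\le1/2. \tag{12}$$
*The algorithm stops, with $\sum_i\varphi(z_is_i)<n\epsilon$, after at most $\max\{1,\lceil\bar\theta^{-1}\log(2\|\mu^0\|_\infty/\epsilon)\rceil\}$ iterations.*

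*Proof* If $\mu^0=\varphi(z^0s^0)$, then $\rho(z^0,s^0,\mu^0)=0$, and Theorem 3.2 gives (S).

Suppose that $(z^k,s^k)\in\mathcal F_+$ and $\delta(z^k,s^k,\mu^{k+1})^2\le1/2$. By Theorem 3.1, the next iterate is strictly feasible and
$$\rho(z^{k+1},s^{k+1},\mu^{k+1})\le\delta(z^k,s^k,\mu^{k+1})^2\le1/2.$$
Theorem 3.2 then gives (12) and $\delta(z^{k+1},s^{k+1},\mu^{k+2})^2\le1/2$. This completes the induction.

For $k\ge1$, the bound on $\rho$ gives $\varphi(z^k_is^k_i)\le\frac32\mu^k_i<2\|\mu^0\|_\infty\exp(-k\bar\theta)$, and the iteration count follows. $\square$

We can now prove the theorem of Haddou, Migot and Omer.

**Theorem 3.4** *Let $(z^0,s^0)\in\mathcal F_+$, and let $\mu^0$ be any target, such as $z^0s^0$, for which $Q_0>0$. Choose $\theta^k$ by (10) and assume (S). Then the iterates of Algorithm 1 are strictly feasible and satisfy the quadratic estimate (12). A point with $\sum_i\varphi(z_is_i)<n\epsilon$ is reached after at most*
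$$\max\left\{1,\left\lceil7\sqrt{\frac N{Q_0}}\,\log\frac{2\|\mu^0\|_\infty}\epsilon\right\rceil\right\}$$
*iterations. If $\mu^0$ is uniform, then the measure and the parameters are exactly those of [2], and the bound is $\mathcal O(\sqrt n\log(n/\epsilon))$, with a constant depending only on $Q_0$ and $\|\mu^0\|_\infty$.*

*Proof* By Lemma 3.2, Theorem 3.3 applies with $\bar\theta=\frac17\sqrt{Q_0/N}$. $\square$

*Remark 1* Suppose that $\varphi'(0)=1$ for the original data and that $\mu^0=z^0s^0$. Then $0\le\mu^0-\varphi(\mu^0)\le T(\mu^0)^2/2$, so $\rho(z^0,s^0,\mu^0)\le NT\|\mu^0\|_\infty/2$. By Theorem 3.2, (S) holds once $Q_0>0$ and $NT\|\mu^0\|_\infty\le1$. Both conditions can be met by multiplying $M,q,s^0$ by a small positive number, in the spirit of [2, Remark 2]. The stopping test then refers to the scaled problem.

*Remark 2* The smaller neighbourhood $\delta^2\le Q$ used in [2] is also preserved, although we do not need this. Indeed, $\Gamma(t)\ge1+6Tt$ by (2). So the factor $8/7$ in (9) may be replaced by $(1-3T\|\mu\|_\infty)^{-1}\le\min\{8/7,\Gamma^2\}$. A step from a point with $\delta^2\le Q$ gives $\rho\le Q$. By (9) and (11), the measure after the update then satisfies $4\beta\delta^2\le f(\theta^k)+4Q\beta=4Q\beta$.

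## 4 Conclusions

The complexity theorem of [2] reduces to the two tangent inequalities behind (6) and the classical identity (8). The assumption $\varphi'''\ge0$ is used only to obtain $\varphi''\ge\varphi''(0)$. The argument also shows that the rule (10) can be dispensed with. If $T\|\mu^0\|_\infty\le1/24$ and (S) holds, the constant choice $\theta^k=1/(1+\sqrt N)$ works for every function in the family.

## References

1. Zs. Darvay. New interior-point algorithms in linear programming. *Advanced Modeling and Optimization*, 5(1):51–92, 2003.
2. M. Haddou, T. Migot, and J. Omer. A generalized direction in interior point method for monotone linear complementarity problems. *Optimization Letters*, 13(1):35–53, 2019. Numbering follows hal-01355566v2.
3. T. Illés, P. R. Rigó, and R. Török. Unified approach of interior-point algorithms for $P_*(\kappa)$-LCPs using a new class of algebraically equivalent transformations. *Journal of Optimization Theory and Applications*, 202:27–49, 2024.
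4. B. Jansen, C. Roos, T. Terlaky, and J.-Ph. Vial. Primal-dual target-following algorithms for linear programming. *Annals of Operations Research*, 62:197–231, 1996.
5. M. Kojima, N. Megiddo, T. Noma, and A. Yoshise. *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*. Lecture Notes in Computer Science 538. Springer, 1991.
6. J. Lee and S. Yun. Unified infeasible interior-point methods for $P_*(\kappa)$-linear complementarity problems via algebraically equivalent transformations. arXiv:2612.43763.
7. H. Ma, L. A. Végh, and A. Vladu. Newton steps are faster for linear complementarity problems. arXiv:2611.07815.
8. C. Roos, T. Terlaky, and J.-Ph. Vial. *Interior Point Methods for Linear Optimization*. Springer, 2006.

## A The Conditions on the Starting Point

We show that [2, Theorem 3.5] fails if it is read as applying to every $(z^0,s^0)\in\mathcal F_+$. Take
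$$n=2,\quad u=(2,1)^T,\quad M=3uu^T,\quad s^0=z^0,\quad q=s^0-Mz^0,\quad \mu^0=z^0s^0,$$
and $\varphi(t)=\lambda t$. Then $T=0$, $\Gamma=1$ and $Q=1/2$. The rule of [2], with $n$ in place of $N$, gives $\theta^0=(\sqrt3-1)/2$. The first Newton system is
$$\Delta s=M\Delta z,\qquad \Delta z+\Delta s=-rz^0,\qquad\text{where } r=1-(1-\theta^0)/\lambda .$$
Its solution has $\Delta s=-\frac{3r}{16}(u^Tz^0)\,u$.

**Unequal entries.** Let $\lambda=1$ and $z^0=(1/10,1)^T$. The starting point lies exactly on the target $\mu^0$. After the update, the unweighted measure of [2] satisfies $\delta_\varphi^2=(\theta^0)^2/(2(1-\theta^0))<Q$. Nevertheless, the first component of the new slack is $\frac1{10}-\frac9{20}\theta^0<0$. Thus the unweighted rule and measure do not guarantee feasibility for non-uniform targets.

**A distant first target.** Let $\lambda=10$ and $z^0=\mathbf e$, so that $\mu^0$ is uniform. Now $r>9/10$, and the first component of the new slack is $1-\frac98r<0$. Thus (S) cannot be omitted when $\mu^0=z^0s^0$.
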